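# On the atomic norm of two-column matrices with orthogonal columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Vervier et al. [5]: on real matrices with two columns, the orthogonal transfer penalty with unit weights is the atomic norm induced by the matrices with orthogonal columns and unit Frobenius norm. When the columns are replaced by their sum and their difference, the atoms become arbitrary pairs of unit vectors, and the theorem follows from the triangle inequality and one linear identity. The same coordinates give a closed formula for the dual norm, which [5] computes by semidefinite programming.

## 1 Introduction

When several linear models are learned together, it is sometimes desirable to keep them orthogonal, for instance so that a classifier in a taxonomy does not repeat the work of its ancestors. Zhou, Xiao and Wu [6] introduced for this purpose a penalty combining the squared lengths of the models with the absolute values of their inner products, and gave a condition on the weights under which it is convex. Vervier, Mahé, d'Aspremont, Veyrieras and Vert [5, Theorem 1] then showed that for two models and unit weights this penalty is an atomic norm in the sense of [2]. Their proof, the only earlier one we know of for this statement, has two ingredients. One inequality uses the convexity theorem of [6]. The other uses a decomposition lemma, which projects one column onto the other, separates two cases according to the sign of their inner product, and requires the penalty of each piece to be calculated. To compute the dual norm, they develop a separate argument based on semidefinite lifting and Brickman's theorem.

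In this note we describe a matrix by the sum and the difference of its two columns. The two constraints defining an atom then decouple: each says that one of the new vectors has length one. This gives a proof of the theorem in every dimension with no convexity criterion, projection or case analysis (Section 2). It also reduces the computation of the dual norm to the Cauchy–Schwarz inequality (Section 3).

The change of variables is classical. It expresses the fact that a parallelogram is a rectangle exactly when its diagonals have equal length, and Bauschke, Lal and Wang [1] use it to project onto bilinear constraint sets. The closest precedent concerns columns in $\mathbb R^3$. There the atoms are the Plücker vectors of oriented planes in $\mathbb R^4$, which are well known to form a product of two spheres, with a product of two balls as convex hull; see the discussion of Grassmann orbitopes by Sanyal, Sottile and Sturmfels [4]. Writing orthogonality penalties as maxima of quadratic forms is the approach of Jalali, Fazel and Xiao [3], who also study their conjugates. Our contribution is to observe that this one substitution identifies both the penalty and the atoms, and so proves the results of [5] directly.

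## 2 The atomic norm for matrices with orthogonal columns

Let $W=(w_1,\dots,w_T)$ be a real $d\times T$ matrix with columns $w_i$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Given a symmetric $T\times T$ matrix $K$ with nonnegative entries, the penalty $\Omega_K\ge 0$ of [6] is defined by

$$
\Omega_K(W)^2=\sum_{i=1}^T K_{ii}\|w_i\|^2+\sum_{i\ne j}K_{ij}\,|w_i^\top w_j| . \tag{1}
$$

Following [5], let $\mathcal O$ be the set of matrices with pairwise orthogonal columns, zero columns being allowed. The *atoms* are the elements of $\mathcal A=\{Y\in\mathcal O:\|Y\|_F=1\}$, and the atomic norm is

$$
\Omega_{\mathcal O}(W)=\inf\Big\{\sum_k\lambda_k\;:\;W=\sum_k\lambda_kY_k,\ \ Y_k\in\mathcal A,\ \ \lambda_k\ge0\Big\}, \tag{2}
$$

where the sums are finite.

For $T=2$ we put $w_\pm=w_1\pm w_2$. We denote by $[u,v]=\big(\frac{u+v}2,\frac{u-v}2\big)$ the matrix whose columns have sum $u$ and difference $v$. It depends linearly on the pair $(u,v)$, and $W=[w_+,w_-]$.

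**Theorem 1** ([5, Theorem 1], with an explicit formula). *Let $K=\begin{pmatrix}1&1\\1&1\end{pmatrix}$. For every $d\ge1$ and every $W\in\mathbb R^{d\times2}$,*

$$
\Omega_{\mathcal O}(W)=\Omega_K(W)=\max\big(\|w_+\|,\|w_-\|\big).
$$

*Proof.* Expanding the squares gives

$$
\|w_\pm\|^2=\|W\|_F^2\pm2\,w_1^\top w_2 .
$$

The larger of these two numbers is $\Omega_K(W)^2$. Hence $\Omega_K(W)=\max(\|w_+\|,\|w_-\|)$, and in particular $\Omega_K$ is a norm. Both numbers equal $1$ exactly when $\|W\|_F=1$ and $w_1^\top w_2=0$. Hence

$$
\mathcal A=\{[p,q]:\|p\|=\|q\|=1\}. \tag{3}
$$

Since $\Omega_K=1$ on $\mathcal A$, the triangle inequality applied to the sums in (2) gives $\Omega_K(W)\le\Omega_{\mathcal O}(W)$.

Conversely, let $a=\|w_+\|$ and $b=\|w_-\|$, and choose unit vectors $p,q$ with $w_+=ap$ and $w_-=bq$. Then

$$
W=[ap,bq]=\frac{a+b}2\,[p,q]+\frac{a-b}2\,[p,-q]. \tag{4}
$$

By (3), the matrices $[p,q]$ and $\pm[p,-q]$ are atoms, so

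$$
\Omega_{\mathcal O}(W)\le\frac{a+b}2+\frac{|a-b|}2=\max(a,b)=\Omega_K(W).\qquad\blacksquare
$$

Degenerate matrices need no separate treatment: if $w_+$ or $w_-$ vanishes, any unit vector serves as the corresponding $p$ or $q$. Geometrically, (3) says that the atoms form a product of two spheres, and the theorem says that their convex hull is the product of the two balls. Identity (4) also shows that the infimum in (2) is attained with at most two atoms, as does the decomposition lemma of [5].

The extension to other singular weight matrices noted in [5] is a rescaling. If $K_{ij}=k_ik_j$ with $k_1,k_2>0$, then Theorem 1 gives $\Omega_K(W)=\Omega_{\mathcal O}((k_1w_1,k_2w_2))$. Thus $\Omega_K$ is the atomic norm induced by the matrices $Y\in\mathcal O$ with $k_1^2\|y_1\|^2+k_2^2\|y_2\|^2=1$.

For more columns and suitably balanced weights, summing over pairs as in [5] gives the following formula.

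**Theorem 2** ([5, Theorem 2]). *Let $T\ge2$, and let $K$ be a symmetric $T\times T$ matrix with nonnegative entries such that $K_{ii}=\sum_{j\ne i}K_{ij}$ for all $i$. For every $d\ge1$ and every $W\in\mathbb R^{d\times T}$,*

$$
\Omega_K(W)^2=\sum_{i<j}K_{ij}\,\Omega_{\mathcal O}((w_i,w_j))^2=\sum_{i<j}K_{ij}\max\big(\|w_i+w_j\|^2,\|w_i-w_j\|^2\big).
$$

*Proof.* Substituting the value of $K_{ii}$ in (1) and grouping the terms by pairs gives

$$
\Omega_K(W)^2=\sum_{i<j}K_{ij}\big(\|w_i\|^2+\|w_j\|^2+2|w_i^\top w_j|\big).
$$

Now apply Theorem 1 to each pair. $\blacksquare$

The statement in [5] omits the squares, although its proof computes the squared quantities. They are needed, since multiplying $K$ by $4$ only doubles $\Omega_K$.

## 3 The dual norm

We return to two columns and consider the dual norm

$$
\Omega_{\mathcal O}^*(X)=\sup\{\operatorname{Tr}(X^\top Y):\Omega_{\mathcal O}(Y)\le1\}.
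$$

Theorem 3 of [5] obtains its value, and an atom attaining it, from a semidefinite program over $6\times6$ matrices. Both can be written down directly in terms of $x_\pm=x_1\pm x_2$.

**Theorem 3.** *For every $d\ge1$ and every $X=(x_1,x_2)\in\mathbb R^{d\times2}$,*

$$
\Omega^*_{\mathcal O}(X)=\max_{Y\in\mathcal A}\operatorname{Tr}(X^\top Y)=\frac{\|x_+\|+\|x_-\|}2 .
$$

*The maximizing atoms are exactly the matrices $[p,q]$ where $p,q$ are unit vectors with $x_+=\|x_+\|\,p$ and $x_-=\|x_-\|\,q$.*

*Proof.* By Theorem 1, the unit ball of $\Omega_{\mathcal O}$ consists of the matrices $[p,q]$ with $\|p\|\le1$ and $\|q\|\le1$. For such a matrix, the Cauchy–Schwarz inequality gives

$$
\operatorname{Tr}\big(X^\top[p,q]\big)=\frac{x_+^\top p+x_-^\top q}2\le\frac{\|x_+\|+\|x_-\|}2 .
$$

By (3), the atoms correspond to unit vectors $p,q$. For these, equality holds exactly when $x_+=\|x_+\|p$ and $x_-=\|x_-\|q$, and such unit vectors always exist. $\blacksquare$

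The dual norm and a maximizing atom therefore cost $O(d)$ arithmetic operations and two square roots.

Although no semidefinite program is needed, the statement of [5, Theorem 3] follows as well. Let $m=\min(d,2)$ and write $x_\pm=Qr_\pm$, where $Q\in\mathbb R^{d\times m}$ has orthonormal columns. Maximize $\frac12(r_+^\top\xi+r_-^\top\eta)$ over $\xi,\eta\in\mathbb R^m$ subject to

$$
\begin{pmatrix}1&\xi^\top\\ \xi&I_m\end{pmatrix}\oplus\begin{pmatrix}1&\eta^\top\\ \eta&I_m\end{pmatrix}\succeq0 .
$$

This constraint has size $2m+2\le6$, and by Schur complements it says that $\|\xi\|\le1$ and $\|\eta\|\le1$. At an optimum $\xi=r_+/\|r_+\|$, unless $r_+=0$, in which case we may replace $\xi$ by any unit vector. The same holds for $\eta$ and $r_-$. By Theorem 3, $[Q\xi,Q\eta]$ is then a maximizing atom.

## 4 Conclusion

In sum and difference coordinates, the two-column atomic norm of [5] is the larger of two Euclidean lengths, and its dual is their average. Both facts, and the identity with the penalty of [6], come from the product structure (3) of the atoms. The argument is specific to two columns. For $T>2$ it describes the pairwise penalties of Theorem 2, and we make no claim about the atomic norm induced by matrices whose columns are all mutually orthogonal.
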